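# Unique continuous certificates versus scalarization weights

Claude

*Autonomous unpublished manuscript*

**A homeomorphic reformulation of polynomial size for semivectorial bilevel programs with semidefinite lower level constraints**

Scalarization weights and Lagrange multipliers are in general neither unique nor continuous, and using them as variables of a bilevel program creates artificial local minimizers. Our main result provides a substitute with both properties. For each $n$, we construct a quadratic system of size polynomial in $n$ whose parameter is a normalized homogeneous linear equation for a symmetric $n\times n$ matrix. The system always has exactly one solution, this solution is Lipschitz continuous in the parameter, and one of its components vanishes precisely when the equation has a nonzero positive semidefinite solution. No nondegeneracy or strict complementarity is assumed.

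We apply this to optimistic semivectorial bilevel programs with a convex differentiable lower level problem in a Hilbert space which has $k$ objectives and a $p\times p$ matrix inequality satisfying Slater's condition. Adding $(k+p)^{O(1)}$ real variables yields a single-level program with the same objective and a homeomorphic feasible set. The proof rests on a graded form of strict complementarity which holds for every homogeneous semidefinite system.

**Keywords:** Bilevel programming, Multiobjective optimization, Semidefinite programming, Theorems of the alternative

**MSC:** 14P10, 90C22, 90C29, 90C31

## 1 Introduction

In a semivectorial bilevel program, the follower answers the leader's decision with a weakly efficient point of a multicriterial problem, see [Bonnel and Morgan, 2006]. Under convexity and a constraint qualification, weak efficiency is certified by a scalarization weight and a Lagrange multiplier. It is customary to hand these certificates to the leader as further variables.

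This preserves global minimizers, but not local ones. The defect was found for multipliers in [Dempe and Dutta, 2012] and for weights in [Dempe and Mehlitz, 2018]. The latter paper recovers local optimality, under a closedness assumption, by testing *all* weights associated with a point. In [Benko and Mehlitz, 2020], the phenomenon is studied for general implicit variables, and the authors advise against making them explicit. For smooth parametrizations, artificial local minimizers are absent for all objectives exactly when the parametrization is an open map, see [Levin et al., 2022, Theorem 2.3].

These results leave open whether a better certificate exists. The best one can ask for is a certificate which is short, unique, and continuous in the data, since the lifted feasible set is then a copy of the original one. Without the first requirement, this is classical: every closed semialgebraic set is described by a minimum of maxima of polynomials, see [Bochnak et al., 1998, Theorem 2.7.2]. The general bounds on the size of such descriptions are at least exponential. Short exact certificates are provided by Gordan's theorem for linear inequalities and by [Ramana, 1997, Liu and Pataki, 2018] for linear matrix inequalities, but they need not be unique or continuous.

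We show that all three requirements can be met simultaneously for homogeneous semidefinite systems (Theorem 2.4). Consequently, semivectorial bilevel programs with a convex differentiable lower level problem and a finite-dimensional semidefinite constraint satisfying Slater's condition have homeomorphic single-level reformulations of polynomial size (Theorem 3.1).

The main obstacle is degeneracy. The strict complementarity theorem of [Goldman and Tucker, 1956] fails for semidefinite systems, and their error bounds may have exponentially small Hölder exponents, see [Sturm, 2000]. The closest work known to us is [Kolmogorov et al., 2024], where an approximation of a solution of maximal rank is used to build a polynomial system with an isolated correct solution. We need a solution with injective Jacobian. General deflation methods produce one, but may double the number of variables in each of many steps, see [Leykin et al., 2006]. We prove that a form of strict complementarity is always restored in the limit of a suitable rescaling. This leads to a nonsingular system with $O(n^6)$ unknowns, whatever the singularity degree (Proposition 4.5).

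Three ingredients have precedents. Semialgebraic arguments were applied to the central path in [Halická et al., 2002]. Our rigidity argument is modeled on the uniqueness of optimal destabilizing flags in [Kempf, 1978]. The replacement of infinitesimals by repeated squaring is familiar from real complexity theory, see e.g. [Koiran, 1999].

In Section 2, we introduce the model, state the main theorem, and set up the surrogate problem. Section 3 compares the two problems. The main theorem is proved in Section 4, and Section 5 discusses its limitations.

**Notation.** We write $|\cdot|$ for Euclidean norms and $\Delta^k$ for the standard simplex in $\mathbb R^k$. The space $\mathbb R^{n\times n}$ and its subspace $\mathbb S^n$ of symmetric matrices carry the inner product $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. The semidefinite order is denoted by $\preceq$, and $M_+$ is the projection of a symmetric matrix $M$ onto the positive semidefinite cone. For $U\in\mathbb R^{n\times n}$, the operator $\rho(U)$ on $\mathbb S^n$ is given by $\rho(U)Z:=UZU^\top$. Operators on $\mathbb S^n$ are extended by zero on skew-symmetric matrices and stored as $n^2\times n^2$ matrices. We set

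$$
\begin{aligned}
\mathcal G&:=\{G\colon\mathbb S^n\to\mathbb S^n \mid G \text{ linear and self-adjoint},\ 0\preceq G\preceq I\},\\
\mathcal S&:=\{G\in\mathcal G\mid GZ=0\text{ for some }Z\succeq0\text{ with }\operatorname{tr}Z=1\}.
\end{aligned}
$$

Both sets are compact and semialgebraic. For positive functions, $\varphi\asymp\psi$ means that $\varphi/\psi$ and $\psi/\varphi$ stay bounded as $\varepsilon\downarrow0$.

## 2 The problem and its surrogate

For $x\in X_{\mathrm{ad}}$, let $\Psi_{\mathrm{we}}(x)$ be the set of weakly efficient points of

$$
(f_1(x,y),\dots,f_k(x,y))\to\text{“}\min_y\text{”},\qquad g(x,y)\preceq0. \tag{P(x)}
$$

These are the feasible points for which no feasible point is strictly better in all objectives. For an arbitrary function $F\colon\mathcal X\times\mathcal Y\to\mathbb R$, we consider

$$
F(x,y)\to\min_{x,y},\qquad x\in X_{\mathrm{ad}},\quad y\in\Psi_{\mathrm{we}}(x). \tag{SVBPP}
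$$

**Assumption 2.1.** *Let $\mathcal X$ be a Banach space, $X_{\mathrm{ad}}\subset\mathcal X$ a nonempty closed set, and $\mathcal Y$ a Hilbert space. The mappings $f\colon\mathcal X\times\mathcal Y\to\mathbb R^k$ and $g\colon\mathcal X\times\mathcal Y\to\mathbb S^p$ are continuous and Fréchet differentiable w.r.t. $y$, with jointly continuous derivatives. For each $x\in X_{\mathrm{ad}}$, the functions $f_j(x,\cdot)$ are convex and $g(x,\cdot)$ is convex w.r.t. $\preceq$. Whenever (P(x)) is feasible, some $\hat y$ satisfies $g(x,\hat y)\prec0$.*

Diagonal mappings $g$ give ordinary inequality constraints. The case $k=1$ of scalar bilevel programming is included.

Put $n:=k+p$. For $Z\in\mathbb S^n$, let $z\in\mathbb R^k$ consist of its first $k$ diagonal entries, and let $\Lambda\in\mathbb S^p$ be its lower right block. Define $B(x,y)\colon\mathbb S^n\to\mathcal Y\times\mathbb R$ by

$$
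B(x,y)Z:=\Big(\sum_{j=1}^k z_j\nabla_yf_j(x,y)+g'_y(x,y)^*\Lambda,\ \langle\Lambda,g(x,y)\rangle\Big),
$$

and set

$$
G(x,y):=\frac{B(x,y)^*B(x,y)}{1+\operatorname{tr}\big(B(x,y)^*B(x,y)\big)}\in\mathcal G .
$$

The entries of $G(x,y)$ are explicit rational functions of the entries of $g$ and of inner products of gradients.

**Lemma 2.2.** *Let Assumption 2.1 hold and fix $x\in X_{\mathrm{ad}}$. Then $y\in\Psi_{\mathrm{we}}(x)$ if and only if $g(x,y)\preceq0$ and $G(x,y)\in\mathcal S$.*

*Proof.* A weakly efficient point minimizes $z\cdot f(x,\cdot)$ over the feasible set for some $z\in\Delta^k$, see [Jahn, 2004]. Slater's condition provides a Lagrange multiplier $\Lambda\succeq0$. The block diagonal matrix formed by $\operatorname{diag}z$ and $\Lambda$ is nonzero, positive semidefinite, and lies in $\ker B(x,y)=\ker G(x,y)$.

Conversely, let $y$ be feasible and let $0\ne Z\succeq0$ lie in this kernel. Then $z\ge0$, $\Lambda\succeq0$, and $(z,\Lambda)\neq0$. Moreover, $y$ minimizes the convex function $z\cdot f(x,\cdot)+\langle\Lambda,g(x,\cdot)\rangle$ over $\mathcal Y$. If $z=0$, we obtain the contradiction $0=\langle\Lambda,g(x,y)\rangle\le\langle\Lambda,g(x,\hat y)\rangle<0$. Hence $z\ne0$, and $y$ minimizes $z\cdot f(x,\cdot)$ over the feasible set. ∎

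Let $\Theta(x,y)\subset\Delta^k$ be the set of weights for which $y$ solves the scalarized problem. The next example shows that no reformulation which retains such a weight as a variable can work for all $F$, whatever else is added to it.

**Example 2.3.** Let $X_{\mathrm{ad}}=\mathbb R^2\times\mathbb R^2$, $\mathcal Y=\mathbb R^2$, $g\equiv-1$, and $f_j(x,y)=x^j\cdot y$ for $j=1,2$. Then

$$
\operatorname{gph}\Psi_{\mathrm{we}}=C\times\mathbb R^2,\qquad C:=\{(x^1,x^2)\mid 0\in\operatorname{conv}\{x^1,x^2\}\}.
$$

Consider any set of tuples $(x,y,z,v)$ with $z\in\Theta(x,y)$ which projects onto $\operatorname{gph}\Psi_{\mathrm{we}}$. Pick a point $(0,0,\bar z,\bar v)$ in it. By symmetry, we may assume $\bar z_1\ge\frac12$. Nearby, $z_1\ge\frac13$ and $z_1x^1+z_2x^2=0$ give $|x^1|\le2|x^2|$. Thus this point is a local minimizer of $F(x,y):=4|x^2|^2-|x^1|^2$. The origin is not a local minimizer of (SVBPP), because $(x^1,0)\in C$ for all $x^1$.

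We therefore use a different certificate for the condition $G\in\mathcal S$. The following theorem is our main result.

**Theorem 2.4.** *For each $n$, one can write down, in time polynomial in $n$, a system $\Sigma_n(G,v)$ of polynomial equations and non-strict inequalities of degree at most two with integer coefficients which has the following properties.*

1. *For every $G\in\mathcal G$, the system has exactly one real solution $v(G)$. The mapping $G\mapsto v(G)$ is Lipschitz continuous on $\mathcal G$.*
2. *The first component $v_1(G)$ is nonnegative. It vanishes if and only if $G\in\mathcal S$.*
3. *If $G\in\mathcal S$, then one of $n^4+1$ designated blocks of $v(G)$ is a nonzero positive semidefinite matrix in $\ker G$.*

The proof is given in Section 4. Operators $G$ which only involve the diagonal of their argument yield a unique and continuous certificate for Gordan's alternative. Our surrogate of (SVBPP) is the single-level program

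$$
\begin{aligned}
F(x,y)&\to\min_{x,y,v}\\
x\in X_{\mathrm{ad}},\quad g(x,y)&\preceq0,\\
\Sigma_n(G(x,y),v),\quad v_1&=0 .
\end{aligned}\tag{SLP}
$$

## 3 On the relationship between the semivectorial problem and its surrogate

**Theorem 3.1.** *Let Assumption 2.1 hold. Then (SLP) has $(k+p)^{O(1)}$ additional real variables and constraints, and the following assertions are valid.*

1. *The mapping $\iota(x,y):=(x,y,v(G(x,y)))$ is a homeomorphism from the feasible set of (SVBPP) onto that of (SLP).*
2. *For every $F$, it induces bijections between the global minimizers, between the local minimizers, and between the strict local minimizers of the two problems.*
3. *Suppose that $f'_y$, $g$, and $g'_y$ are locally Lipschitz continuous. Then $\iota$ and its inverse are locally Lipschitz continuous. For each $q>0$, the quantity*
$$
\liminf_{w\to\bar w,\ w\ne\bar w\text{ feasible}}\frac{F(w)-F(\bar w)}{\|w-\bar w\|^q}
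$$
*has the same sign at corresponding feasible points $\bar w$ of the two problems.*

*Proof.* By Lemma 2.2 and Theorem 2.4, a point $(x,y,v)$ is feasible to (SLP) exactly if $(x,y)$ is feasible to (SVBPP) and $v=v(G(x,y))$. The mapping $\iota$ is continuous, its inverse is a projection, and it preserves objective values. This proves the first two assertions.

Under the additional assumption, $G(\cdot,\cdot)$ and hence $\iota$ are locally Lipschitz continuous. The difference quotients of the two problems then differ by a factor which stays between two positive constants. ∎

The third assertion covers B-stationarity ($q=1$) and quadratic growth ($q=2$). A weight and a Lagrange multiplier can be recovered from any feasible point of (SLP) by the last assertion of Theorem 2.4. In accordance with Example 2.3, this recovery is discontinuous in general.

**Example 3.2.** Let $\mathcal Y=L^2(\Omega)$. Consider a follower with the objectives $\frac12\|\mathtt S_jy-\mathtt T_jx\|^2$, $j=1,\dots,k$, and the budget constraint $\|y\|_{L^2(\Omega)}^2\le1$, where $\mathtt S_j$ and $\mathtt T_j$ are bounded linear operators into a Hilbert space. Assumption 2.1 holds. Hence (SLP) adds $k^{O(1)}$ real variables to this bilevel optimal control problem, even if both players choose functions.

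The constraints of (SLP) may be degenerate. This cannot be avoided by any Lipschitz reformulation.

**Example 3.3.** In Example 2.3, consider the graph of any locally Lipschitz mapping from $C\times\mathbb R^2$ into a finite-dimensional space. Its Bouligand tangent cone at the point above the origin projects onto the closed cone $C\times\mathbb R^2$.

If this tangent cone were a finite union of convex cones, the same would hold for $C$. Since $C$ has dimension three, one of these cones would span a subspace of dimension at least three on which $\det(x^1,x^2)$ vanishes. This is impossible for a nondegenerate quadratic form on $\mathbb R^4$. Thus no smooth description of the graph satisfies Abadie's constraint qualification at this point, nor its variant for complementarity constraints.

## 4 Construction of the certificates

We first study a penalized central path for fixed $G$. From it, we derive a test for $G\in\mathcal S$ which is exact once two parameters are small enough. Finally, we show that polynomially many adaptively chosen parameters suffice for all $G$ at once.

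We use three standard facts, see [Bochnak et al., 1998, van den Dries, 1998].

- **(S1)** A semialgebraic function on $(0,1]$ has a convergent Puiseux expansion near $0$, with finitely many negative exponents.
- **(S2)** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S3)** The discontinuities of a semialgebraic function on a nonempty set $D$ form a set of dimension smaller than $\dim D$, where $\dim\varnothing=-1$.

### 4.1 A graded form of strict complementarity

Fix $G\in\mathcal G$ and put $L:=\ker G\subset\mathbb S^n$. For $\varepsilon\in(0,1]$, the function

$$
X\mapsto\frac1{2\varepsilon^2}\langle X,GX\rangle+\operatorname{tr}X-\log\det X
$$

is strictly convex and has compact sublevel sets in the positive definite cone. Its minimizer $X_\varepsilon$ is characterized by

$$
X_\varepsilon^{-1}=I+\varepsilon^{-2}GX_\varepsilon, \tag{1}
$$

and $\varepsilon\mapsto X_\varepsilon$ is semialgebraic. Taking the inner product with $X_\varepsilon$ gives

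$$
\operatorname{tr}X_\varepsilon+\varepsilon^{-2}\langle X_\varepsilon,GX_\varepsilon\rangle=n. \tag{2}
$$

By (1), (2), and the Cauchy–Schwarz inequality, every $Z\succeq0$ satisfies

$$
Z\preceq\langle Z,X_\varepsilon^{-1}\rangle X_\varepsilon\preceq\Big(\operatorname{tr}Z+\varepsilon^{-1}\sqrt{n\langle Z,GZ\rangle}\Big)X_\varepsilon. \tag{3}
$$

Using (2) and the choices $Z=I$ and $Z=X_{\varepsilon'}$, we find

$$
\frac{\varepsilon}{2n}I\preceq X_\varepsilon\preceq nI,\qquad X_{\varepsilon'}\preceq2nX_\varepsilon\quad\text{for }0<\varepsilon'\le\varepsilon. \tag{4}
$$

The first lemma shows that one fixed basis captures all orders of magnitude of the path.

**Lemma 4.1.** *There is $A\in\mathbb S^n$ with rational eigenvalues $0\le a_1\le\dots\le a_n\le\frac12$ such that $\varepsilon^{-A}X_\varepsilon\varepsilon^{-A}$ converges to a positive definite matrix $\bar X$ as $\varepsilon\downarrow0$.*

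*Proof.* Write $|w|_\varepsilon:=(w^\top X_\varepsilon w)^{1/2}$. By (S1) and (4), each $w\ne0$ has a rational exponent $a(w)\in[0,\frac12]$ with $|w|_\varepsilon\asymp\varepsilon^{a(w)}$. By the triangle inequality, the sets $\{w\ne0\mid a(w)\ge a\}\cup\{0\}$ are nested subspaces. Choose an orthonormal basis $e_1,\dots,e_n$ such that each of them is spanned by a final segment of the basis. Put $a_i:=a(e_i)$ and $Ae_i:=a_ie_i$. Then

$$
|w|_\varepsilon\asymp|\varepsilon^Aw|\qquad\text{for each fixed }w\neq0. \tag{5}
$$

The positive definite matrices $\varepsilon^{-A}X_\varepsilon\varepsilon^{-A}$ have bounded diagonal entries in this basis. They are therefore bounded, and by (S1) they converge to some $\bar X\succeq0$.

Suppose that $\bar X$ is singular. By (S2), there is a semialgebraic curve $w(\varepsilon)$ with

$$
|w(\varepsilon)|_\varepsilon=O(1),\qquad |\varepsilon^Aw(\varepsilon)|\to\infty.
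$$

Subtracting a bounded curve preserves both properties. By (S1), we may thus assume $w(\varepsilon)=\sum_{i=1}^l\varepsilon^{q_i}w_i$ with distinct exponents $q_i$ and fixed vectors $w_i\neq0$. For $j=0,\dots,l-1$, the last inequality in (4) yields

$$
\Big|\sum_{i=1}^l2^{jq_i}\varepsilon^{q_i}w_i\Big|_\varepsilon=|w(2^j\varepsilon)|_\varepsilon\le\sqrt{2n}\,|w(2^j\varepsilon)|_{2^j\varepsilon}=O(1).
$$

The Vandermonde matrix $(2^{jq_i})_{j,i}$ is invertible, so $\varepsilon^{q_i}|w_i|_\varepsilon=O(1)$ for each $i$. Now (5) gives $|\varepsilon^Aw(\varepsilon)|=O(1)$, a contradiction. ∎

Let $\Pi$ be the orthogonal projector onto $\ker A$. Lemma 4.1 implies $X_\varepsilon\to X_0:=\Pi\bar X\Pi$. This matrix has rank $\dim\ker A$, and it belongs to $L$ by (2). By (3), every positive semidefinite $Z\in L$ satisfies $Z\preceq(\operatorname{tr}Z)X_0$. Hence $X_0$ has maximal rank among these matrices. In particular, $G\in\mathcal S$ implies $X_0\ne0$ and $a_1=0$.

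**Example 4.2.** Let $L=\{Z\in\mathbb S^3\mid Z_{33}=0,\ Z_{22}=Z_{13}\}$. By (2), $(X_\varepsilon)_{33}=O(\varepsilon)$, and then $(X_\varepsilon)_{22}=O(\varepsilon^{1/2})$. These orders are attained, as one sees by applying (3) to

$$
Z=\begin{pmatrix}2&0&\varepsilon^{1/2}\\0&\varepsilon^{1/2}&0\\ \varepsilon^{1/2}&0&2\varepsilon\end{pmatrix}.
$$

We obtain $A=\operatorname{diag}(0,\frac14,\frac12)$. The intermediate exponent reflects the failure of strict complementarity.

The matrix $A$ induces a grading of $\mathbb S^n$. For $\beta\in\mathbb R$, let $\pi_\beta$ be the orthogonal projector onto the span of all $e_ie_j^\top+e_je_i^\top$ with $a_i+a_j=\beta$. Its range consists of the matrices of *degree* $\beta$. All degrees lie in $[0,1]$, and $\rho(\varepsilon^{A})=\sum_\beta\varepsilon^\beta\pi_\beta$. We define

$$
W_\beta:=\bigoplus_{\beta'\le\beta}\operatorname{range}\pi_{\beta'},\qquad
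L_0:=\bigoplus_\beta\pi_\beta(L\cap W_\beta),\qquad
\mathfrak n:=\operatorname{span}\{e_ie_j^\top\mid a_i>a_j\}.
$$

The next lemma is our substitute for strict complementarity. Up to corrections in the two extreme degrees, both $L_0$ and $L_0^\perp$ contain a positive definite matrix.

**Lemma 4.3.** *There is $E\in\operatorname{range}\pi_1$ such that $\bar X-E\in L_0$. Furthermore, $\bar X^{-1}-\Pi\in L_0^\perp$.*

*Proof.* Choose a basis $(Z_i)$ of $L$ adapted to the nested subspaces $L\cap W_\beta$, so that $Z_i\in W_{\beta_i}$ and the matrices $\pi_{\beta_i}Z_i$ form a basis of $L_0$. Then $\varepsilon^{\beta_i}\rho(\varepsilon^{-A})Z_i\to\pi_{\beta_i}Z_i$. Hence the subspaces $\rho(\varepsilon^{-A})L$ converge to $L_0$, and their orthogonal complements $\rho(\varepsilon^A)L^\perp$ converge to $L_0^\perp$.

Since $G$ is positive definite on $L^\perp$, (2) provides bounded matrices $E_\varepsilon$ with $X_\varepsilon-\varepsilon E_\varepsilon\in L$. Along a sequence $\varepsilon\downarrow0$, they converge to some $E'$. As all degrees are at most one, $\varepsilon\rho(\varepsilon^{-A})E_\varepsilon\to\pi_1E'=:E$ along this sequence. This proves the first assertion.

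By (1), $X_\varepsilon^{-1}-I\in L^\perp$. Applying $\rho(\varepsilon^A)$ and using $\varepsilon^{2A}\to\Pi$ gives the second one. ∎

It follows that the spaces $W_\beta$ cannot be moved, even to first order, while keeping the dimensions of their intersections with $L$.

**Lemma 4.4.** *Let $\xi\in\mathfrak n$ satisfy $\xi Z+Z\xi^\top\in L+W_\beta$ for all $\beta=a_i+a_j$ and all $Z\in L\cap W_\beta$. Then $\xi=0$.*

*Proof.* Suppose that $\xi=\sum\xi_{ij}e_ie_j^\top\ne0$. Let $\eta>0$ be the largest difference $a_i-a_j$ with $\xi_{ij}\ne0$, and let $\zeta\ne0$ be the sum of the terms with this difference. The operator $DZ:=\zeta Z+Z\zeta^\top$ raises degrees by exactly $\eta$.

For $Z\in L\cap W_\beta$, write $\xi Z+Z\xi^\top=Z'+Z''$ with $Z'\in L$ and $Z''\in W_\beta$. Then $Z'\in L\cap W_{\beta+\eta}$ and $\pi_{\beta+\eta}Z'=D\pi_\beta Z$. Therefore $DL_0\subset L_0$, and Lemma 4.3 gives

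$$
\langle e^{tD}(\bar X-E),\bar X^{-1}-\Pi\rangle=0\qquad\text{for all }t\in\mathbb R.
$$

We have $DE=0$ because no degree exceeds one. The range of $D$ is orthogonal to $\Pi$, which has degree zero. Since $e^{tD}=\rho(e^{t\zeta})$, we conclude

$$
\big|\bar X^{-1/2}e^{t\zeta}\bar X^{1/2}\big|^2=\langle e^{tD}\bar X,\bar X^{-1}\rangle=\langle\bar X,\Pi\rangle+\langle E,\bar X^{-1}-\Pi\rangle .
$$

Thus $e^{t\zeta}$ is bounded in $t$. It is also a polynomial in $t$, since $\zeta$ is nilpotent. This forces $\zeta=0$, a contradiction. ∎

### 4.2 A test which is exact for small parameters

The matrix $A$ is not available to us, so we approximate the above spaces by spectral thresholding. For symmetric matrices $M$, put

$$
\chi(M):=(M-I)_+-(M-2I)_+ .
$$

This replaces eigenvalues up to $1$ by $0$ and eigenvalues from $2$ on by $1$. Always, $0\preceq\chi(M)\preceq I$.

Let $(G,s,\varepsilon)\in\mathcal G\times(0,1]^2$. Denote the eigenvalues of $X_\varepsilon$ by $\lambda_1\ge\dots\ge\lambda_n$. Let $K$ be the self-adjoint operator $\xi\mapsto X_\varepsilon\xi X_\varepsilon^{-1}$ on $\mathbb R^{n\times n}$. For $i,j=1,\dots,n$, define

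$$
P:=\chi\Big(\frac Ks\Big),\qquad
Q_{ij}:=\chi\Big(\frac{\rho(X_\varepsilon)}{s\lambda_i\lambda_j}\Big),\qquad
R_{ij}:=Q_{ij}-\chi\Big(\frac{Q_{ij}GQ_{ij}}s\Big).
$$

All these operators have norm at most one. Let $c\in\mathbb R^m$, $m:=n^2+n^6$, collect the entries of an $n\times n$ matrix $\xi$ and of $n^2\times n^2$ matrices $T_{ij}$. We consider the equations

$$
\begin{aligned}
P\xi&=0,\\
T_{ij}-(Q_{ij}-R_{ij})T_{ij}R_{ij}&=0,\\
G\,\rho(I+\xi)\,(R_{ij}+T_{ij})&=0,\qquad i,j=1,\dots,n,
\end{aligned}\tag{6}
$$

which we abbreviate by $H(c)=0$. Set

$$
J:=H'(0),\qquad Z(c):=\rho(I+\xi)(R_{11}+T_{11})X_\varepsilon\in\mathbb S^n .
$$

**Proposition 4.5.** *Let $G\in\mathcal S$ and fix a sufficiently small $s>0$. Then, for all sufficiently small $\varepsilon>0$, we have $J^\top J\succeq sI$, and (6) has a solution $c_\varepsilon$ with $Z(c_\varepsilon)\succeq0$ and $GZ(c_\varepsilon)=0$. Moreover, $c_\varepsilon\to0$ and $Z(c_\varepsilon)\to X_0$ as $\varepsilon\downarrow0$.*

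*Proof.* *Step 1: the thresholds produce exact projectors.* By Lemma 4.1, there is $\gamma\ge1$ with $\gamma^{-1}\varepsilon^{2A}\preceq X_\varepsilon\preceq\gamma\varepsilon^{2A}$ for small $\varepsilon$. Hence $\gamma^{-1}\varepsilon^{2a_i}\le\lambda_i\le\gamma\varepsilon^{2a_i}$. Let $u_1,\dots,u_n$ be associated orthonormal eigenvectors of $X_\varepsilon$. The estimates

$$
\lambda_i(u_i\cdot e_j)^2\le e_j^\top X_\varepsilon e_j\le\gamma\varepsilon^{2a_j},\qquad
\gamma^{-1}\varepsilon^{2a_j}(u_i\cdot e_j)^2\le u_i^\top X_\varepsilon u_i=\lambda_i
$$

give $|u_i\cdot e_j|\le\gamma\varepsilon^{|a_i-a_j|}$. The matrix $A_\varepsilon:=\sum_ia_iu_iu_i^\top$ satisfies $u_i^\top(A_\varepsilon-A)e_j=(a_i-a_j)(u_i\cdot e_j)$, so $A_\varepsilon\to A$. Define $W^\varepsilon_\beta$ and $\mathfrak n^\varepsilon$ like $W_\beta$ and $\mathfrak n$, with $u_i$ in place of $e_i$. Since $A_\varepsilon$ and $A$ have the same eigenvalues, these spaces converge to $W_\beta$ and $\mathfrak n$.

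The operator $\rho(X_\varepsilon)/(\lambda_i\lambda_j)$ has the eigenvectors $u_hu_l^\top+u_lu_h^\top$ with eigenvalues $\lambda_h\lambda_l/(\lambda_i\lambda_j)$. These are at least $\gamma^{-4}$ if $a_h+a_l\le a_i+a_j$, and they tend to zero otherwise. Similarly, $K$ has the eigenvectors $u_hu_l^\top$ with eigenvalues $\lambda_h/\lambda_l$. Suppose that $2s<\gamma^{-4}$. Then, for small $\varepsilon$, $Q_{ij}$ is the orthogonal projector onto $W^\varepsilon_{a_i+a_j}$, and $P$ is the orthogonal projector with kernel $\mathfrak n^\varepsilon$. Denote their limits by $Q^0_{ij}$ and $P^0$.

Suppose further that $2s$ is smaller than all positive eigenvalues of the operators $Q^0_{ij}GQ^0_{ij}$. Then, for small $\varepsilon$, $R_{ij}$ is an orthogonal projector onto a subspace of $W^\varepsilon_{a_i+a_j}$. It converges to the orthogonal projector $R^0_{ij}$ onto $L\cap W_{a_i+a_j}$. None of these limits depends on $s$.

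*Step 2: the Jacobian is injective.* By Step 1, $J$ converges to a matrix $J_0$ independent of $s$. The equation $J_0c=0$ means that $\xi\in\mathfrak n$, that $T_{ij}=(Q^0_{ij}-R^0_{ij})T_{ij}R^0_{ij}$, and that

$$
\xi Z+Z\xi^\top+T_{ij}Z\in L\qquad\text{for all }Z\in L\cap W_{a_i+a_j}.
$$

Since $T_{ij}Z\in W_{a_i+a_j}$, Lemma 4.4 gives $\xi=0$. The range of $T_{ij}$ is then contained in $L\cap W_{a_i+a_j}$ and orthogonal to it, so $T_{ij}=0$. Thus $J_0$ is injective. If $s$ is below the smallest eigenvalue of $J_0^\top J_0$, then $J^\top J\succeq sI$ for small $\varepsilon$.

*Step 3: there is an exact solution.* Let $\Pi_a$ and $\Pi_a^\varepsilon$ be the eigenprojectors of $A$ and $A_\varepsilon$. The matrix $U:=\sum_a\Pi_a\Pi^\varepsilon_a$ tends to $I$. For small $\varepsilon$, it maps each eigenspace of $A_\varepsilon$ onto the corresponding one of $A$, so $\rho(U)W^\varepsilon_\beta=W_\beta$.

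Block LU factorization in the basis $u_1,\dots,u_n$ gives $U=(I+\xi)U'$, where $\xi\in\mathfrak n^\varepsilon$ tends to zero and $U'$ is invertible and block upper triangular. The operator $\rho(U')$ preserves each $W^\varepsilon_\beta$. Hence $\rho(I+\xi)W^\varepsilon_\beta=W_\beta$.

For $\beta=a_i+a_j$, the space $\rho(I+\xi)^{-1}(L\cap W_\beta)$ is therefore contained in $W^\varepsilon_\beta$. It has the same dimension and the same limit as the range of $R_{ij}$. Consequently, it is a graph over that range: it equals the range of $R_{ij}+T_{ij}$ for some $T_{ij}=(Q_{ij}-R_{ij})T_{ij}R_{ij}$ tending to zero. These matrices form a solution $c_\varepsilon\to0$ of (6), and $GZ(c_\varepsilon)=0$.

Finally, $a_1=0$ and $X_0\in L\cap W_0$. The matrix $(R_{11}+T_{11})X_\varepsilon$ thus converges to $X_0$. It lies in $W_0^\varepsilon$, so its rank is at most that of $X_0$. Hence it is positive semidefinite for small $\varepsilon$. Both properties carry over to $Z(c_\varepsilon)$. ∎

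**Remark 4.6.** For small $\varepsilon$, the Gauss–Newton method for (6), started at $c=0$, converges quadratically to $c_\varepsilon$, and $Z(c_\varepsilon)$ is a solution of maximal rank. This is the standard local convergence theorem for zeros with injective Jacobian. It applies regardless of the singularity degree, although the admissible $s$ and $\varepsilon$ depend on $G$.

We now turn (6) into a system which is uniquely solvable for *all* parameters.

**Definition 4.7.** A *representation* of a mapping $h$ on a set $D$ in a Euclidean space is a system of equations and non-strict inequalities in variables $(w,u)$, of degree at most two and with integer coefficients, such that:

- for each $w\in D$, there is exactly one solution $u(w)$,
- $u(\cdot)$ is locally Lipschitz continuous on $D$, and
- $h(w)$ consists of designated components of $u(w)$.

A family of mappings indexed by $n$ is *representable* if representations can be written down in time polynomial in $n$.

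Two rules are immediate. First, mappings are composed by joining their systems, and sizes add. Second, let $h(w,c)$ be representable for $w\in D$ and unrestricted $c$. If given equations and non-strict inequalities for its components hold for exactly one $c=c(w)$, and if $c(\cdot)$ is locally Lipschitz continuous, then $c(\cdot)$ is representable.

These rules cover the following operations on matrices of polynomial order.

- *Arithmetic.* Sums, products, rational constants, and inverses of invertible matrices are represented directly. A power with exponent $2^\nu$ takes $\nu$ squarings.
- *Eigenvalues.* The eigenvalues of $M\in\mathbb S^l$ are Lipschitz continuous. By Newton's identities, they are determined by $\lambda_1\ge\dots\ge\lambda_l$ and $\sum_i\lambda_i^j=\operatorname{tr}M^j$ for $j=1,\dots,l$. In particular, we can impose $M\succeq0$.
- *Projections.* The matrix $M_+$ is Lipschitz continuous in $M$. It is the only symmetric $V$ with $V\succeq0$, $V-M\succeq0$, and $\langle V,V-M\rangle=0$. This includes maxima and minima of numbers.
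- *The path.* The matrix $X_\varepsilon$ is the only $X\succeq0$ with $X(\varepsilon^2I+GX)=\varepsilon^2I$. The implicit function theorem, applied to (1), shows that it is locally Lipschitz continuous in $(G,\varepsilon)$.

**Lemma 4.8.** *There are representable mappings $\hat Z\succeq0$ and $\tau\ge0$ on $\mathcal G\times(0,1]^2$ with the following properties.*

1. *If $\tau(G,s,\varepsilon)=0$, then $\hat Z(G,s,\varepsilon)$ is a nonzero element of $\ker G$, so $G\in\mathcal S$.*
2. *If $G\in\mathcal S$, then for each sufficiently small $s$ we have $\tau(G,s,\varepsilon)=0$ for all sufficiently small $\varepsilon$.*

*Proof.* The components of $H$ are cubic polynomials in $c$, and the entries of $G$, $P$, $Q_{ij}$, $R_{ij}$ lie in $[-1,1]$. Hence there is a positive integer $b=n^{O(1)}$ such that $\|H'(c)-J\|\le b|c|$ for $|c|\le1$ and all parameters.

Let $[c]$ be the projection of $c$ onto the cube $[-s/(2bm),s/(2bm)]^m$. On this cube, $c\mapsto H(c)-Jc$ has Lipschitz constant at most $s/2$. The matrix

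$$
J^\sharp:=\big(J^\top J+(sI-J^\top J)_+\big)^{-1}J^\top
$$

has norm at most $s^{-1/2}\le s^{-1}$. Therefore the right-hand side of

$$
c=-J^\sharp\big(H([c])-J[c]\big) \tag{7}
$$

is a contraction on $\mathbb R^m$ with constant $\frac12$. It is representable in $(G,s,\varepsilon,c)$ by the above list. Its unique fixed point $\hat c$ is locally Lipschitz continuous in $(G,s,\varepsilon)$, and thus representable. Put

$$
\hat Z:=Z(\hat c)_+,\qquad \tau:=\langle\hat Z,G\hat Z\rangle+\max\{s-\operatorname{tr}\hat Z,0\}.
$$

The first property is clear.

For the second one, take $s<\operatorname{tr}X_0$ as in Proposition 4.5. For small $\varepsilon$, we have $J^\sharp J=I$, $[c_\varepsilon]=c_\varepsilon$, and $H(c_\varepsilon)=0$. Hence $c_\varepsilon$ solves (7). This gives $\hat Z=Z(c_\varepsilon)\in\ker G$, and $\operatorname{tr}\hat Z\ge s$ for small $\varepsilon$. ∎

### 4.3 Elimination of the parameters

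An *existential formula* is a Boolean combination of polynomial equations and inequalities, preceded by existential quantifiers. We take its polynomials to be quadratic with integer coefficients, using further quantified variables for products. Its size is its bit length.

By [Basu et al., 2006, Theorem 14.16], an existential formula of size $\sigma$ is equivalent to a quantifier-free formula whose polynomials have degrees and integer coefficient bit lengths at most $2^{\sigma^{O(1)}}$. For $0<\vartheta\le1$, let $\Omega(N,\vartheta)$ consist of the tuples $t=(t_0,t_1,\dots)$, of a length given by the context, with

$$
0<t_0\le\vartheta,\qquad0<t_{i+1}\le t_i^N .
$$

**Lemma 4.9.** *There is a polynomial $\nu$ with the following property. Let $\phi(w,t)$ be an existential formula of size $\sigma$, and let $N\ge2^{\nu(\sigma)}$. Then, for each real vector $w$, there is $\vartheta\in(0,1]$ such that the truth value of $\phi(w,\cdot)$ is constant on $\Omega(N,\vartheta)$. If no parameter $w$ occurs, one can take $\vartheta=2^{-N}$.*

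*Proof.* Choose $\nu$ so large that, after quantifier elimination, all polynomials have degree below $N$ and sum of absolute coefficients below $2^N$. Fix $w$, and consider one of these polynomials, $\sum_\alpha c_\alpha t^\alpha$, which does not vanish identically in $t$.

Let $\alpha^*$ be its lexicographically smallest exponent, where the last variable is the most significant. For another exponent $\alpha$, let $i$ be the last position where the two differ. On $\Omega(N,\vartheta)$, we have $t^\alpha/t^{\alpha^*}\le t_0$ if $i=0$, and

$$
t^\alpha/t^{\alpha^*}\le t_i/t_{i-1}^{N-1}\le t_0
$$

otherwise. Hence the polynomial has the sign of $c_{\alpha^*}$ as soon as $\vartheta\sum_\alpha|c_\alpha|<|c_{\alpha^*}|$. Without parameters, the coefficients are integers and $\vartheta=2^{-N}$ suffices. ∎

We apply this lemma three times. The resulting numbers $N_1,N_2,N_3$ are taken to be powers of two with logarithms polynomial in $n$, so the corresponding powers are representable.

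**Lemma 4.10.** *There are a number $\bar s=2^{-N_2}$ and a representable function $r$ on $\mathcal G\times[0,\bar s]$ with $0\le r(G,s)\le s$ and the following properties.*

1. *If $s>0$ and $r(G,s)=0$, then a designated block of the solution of its representation is a nonzero positive semidefinite matrix in $\ker G$.*
2. *If $G\in\mathcal S$, then $r(G,s)=0$ for all sufficiently small $s$.*

*Proof.* Apply Lemma 4.9 to the formula $\tau(G,t_0,t_1)=0$ with parameter $G$, and call the exponent $N_1$. For $G\in\mathcal S$, Lemma 4.8 shows that this formula is true somewhere in every set $\Omega(N_1,\vartheta)$. Hence $\tau(G,s,s^{N_1})=0$ for all small $s$.

Fix a representation of $(G,s)\mapsto(\tau,\hat Z)(G,s,s^{N_1})$ on $\mathcal G\times(0,1]$, and let $u(G,s)$ be its solution. Consider the existential formula stating that some $w,w'\in\mathcal G\times[t_0,1]$ satisfy

$$
t_1|u(w)|>1\qquad\text{or}\qquad t_1|u(w)-u(w')|>|w-w'| .
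$$

For fixed $t_0>0$, it is false for small $t_1$, since a locally Lipschitz mapping on a compact set is bounded and Lipschitz continuous. By Lemma 4.9, it is false on all of $\Omega(N_2,\bar s)$, where $\bar s:=2^{-N_2}$. Thus, for $0<s\le\bar s$, the norm and the Lipschitz constant of $u$ on $\mathcal G\times[s,1]$ are at most $s^{-N_2}$.

Put $\hat u(G,s):=s^{N_2+1}u(G,s)$ for $0<s\le\bar s$ and $\hat u(G,0):=0$. Then $|\hat u(G,s)|\le s$. For $0<s\le s'\le\bar s$, we obtain

$$
\begin{aligned}
|\hat u(G',s')-\hat u(G,s)|
&\le s^{N_2+1}|u(G',s')-u(G,s)|+\big(s'^{\,N_2+1}-s^{N_2+1}\big)|u(G',s')|\\
&\le|(G',s')-(G,s)|+(N_2+1)(s'-s).
\end{aligned}
$$

Hence $\hat u$ is Lipschitz continuous on $\mathcal G\times[0,\bar s]$.

To represent $\hat u$, introduce $\omega=s^{N_2+1}$ and replace each polynomial $q(G,s,u)$ of the old system by the polynomial $\omega^2q(G,s,\hat u/\omega)$. Add the constraint $|\hat u|^2\le s^2$, and restore degree two by variables for products. For $s>0$, the only solution is $\hat u(G,s)$. For $s=0$, the added constraint forces $\hat u=0$, and then all the new polynomials vanish. The component $r(G,s):=s^{N_2+1}\tau(G,s,s^{N_1})$ of $\hat u$ and the block $s^{N_2+1}\hat Z$ have the required properties. ∎

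How small $s$ must be depends on $G$, and we have no continuous lower bound for this threshold. The last step feeds the residual of each failed test into the next one. A dimension argument bounds the number of failures.

*Proof of Theorem 2.4.* Put $d:=n^4$, so that $\dim\mathcal S\le d$. The statement

$$
\exists\,G\in\mathcal S:\quad r(G,t_{2i})\ge t_{2i+1}\quad\text{for }i=0,\dots,d \tag{8}
$$

is an existential formula of polynomial size without parameters. By Lemma 4.9, there is $N_3\ge N_2$ such that its truth value is constant on $\Omega:=\Omega(N_3,2^{-N_3})$. We claim that it is false there.

For $G\in\mathcal S$, define

$$
\theta(G):=\sup\{s\in[0,\bar s]\mid r(G,\cdot)=0\text{ on }[0,s]\}.
$$

This function is semialgebraic, and it is positive by Lemma 4.10. Let $\mathcal S_0:=\mathcal S$. Let $\mathcal S_{j+1}$ be the set of limits of sequences in $\mathcal S_j$ along which $\theta$ tends to zero. These sets are nested, compact, and semialgebraic. The restriction of $\theta$ to $\mathcal S_j$ is discontinuous at every point of $\mathcal S_{j+1}$. By (S3), $\mathcal S_{d+1}$ is empty.

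Suppose that (8) is true on $\Omega$. We prove the following statement by induction on $j=0,\dots,d+1$:

> For every $t\in\Omega$ of length $2(d+1-j)$, some $G\in\mathcal S_j$ satisfies $r(G,t_{2i})\ge t_{2i+1}$ for $0\le i\le d-j$.

For $j=0$, this is the supposition. Assume it for some $j\le d$, and fix a tuple of length $2(d-j)$. Appending a pair $(s,s^{N_3})$ with small $s>0$ gives a tuple in $\Omega$. The induction hypothesis provides a point $G_s\in\mathcal S_j$ for it. Since $r(G_s,s)>0$, we have $\theta(G_s)\le s$. Any accumulation point of $G_s$ as $s\downarrow0$ therefore lies in $\mathcal S_{j+1}$. It satisfies the remaining inequalities because $r$ is continuous.

For $j=d+1$, the statement says that $\mathcal S_{d+1}$ is nonempty. This contradiction proves the claim.

Now define

$$
s_0:=2^{-N_3},\qquad s_{i+1}:=r(G,s_i)^{N_3^2}\quad\text{for }i=0,\dots,d.
$$

All $s_i$ lie in $[0,\bar s]$. Let $\Sigma_n$ consist of $d+1$ copies of the representation of $r$, joined by the squarings which express this recursion, and let $v_1:=s_{d+1}$. This system can be written down in polynomial time. It has a unique solution for every $G\in\mathcal G$. The solution is locally Lipschitz continuous, and hence Lipschitz continuous on the compact set $\mathcal G$.

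If $v_1(G)=0$, there is an index $i\le d$ with $s_i>0$ and $r(G,s_i)=0$. By Lemma 4.10, the designated block of this copy is a nonzero positive semidefinite matrix in $\ker G$. In particular, $G\in\mathcal S$.

Conversely, let $G\in\mathcal S$ and suppose that $v_1(G)>0$. Since $r(G,0)=0$, all $s_i$ are positive. Put $t_{2i}:=s_i$ and $t_{2i+1}:=r(G,s_i)^{N_3}$ for $i=0,\dots,d$. From $r(G,s_i)\le s_i\le1$, we see that $t\in\Omega$ and that (8) holds at $t$. This contradicts the claim. Hence $v_1(G)=0$, and all three assertions follow. ∎

## 5 Concluding remarks

Under Assumption 2.1, the artificial local minimizers found in [Dempe and Mehlitz, 2018] can be removed at polynomial cost by changing the certificate of weak efficiency. The new certificate is unique and continuous, so the surrogate has the same feasible set up to homeomorphism. Examples 2.3 and 3.3 show what has to be given up in general: the weights cannot remain variables, and a Lipschitz reformulation cannot satisfy Abadie's constraint qualification everywhere.

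Theorem 2.4 is a structural result, and we do not propose (SLP) as a numerical method. The degree of the polynomial size bound is large, some variables are doubly exponentially small, and we prove no polynomial bound for the Lipschitz constant. System (6) is much smaller and may be useful by itself for refining solutions of degenerate semidefinite programs.

Both decision spaces may be infinite-dimensional, but our proof needs differentiable objectives and a finite-dimensional constraint space. It therefore does not cover the $L^1$-objective and the pointwise control bounds in the examples of [Dempe and Mehlitz, 2018, Section 4.2].
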